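\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fo}{f_{\mathrm{odd}}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Coresets for Classification -- Near-Optimal for Every Convex Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

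\begin{abstract}
We determine how accurately $m$ label queries can estimate the logistic or hinge loss of all predictors in a convex class. For every dataset and every class, the answer is given by an explicit formula in the $\ell_1$ covering numbers of the class, up to a factor $3$ in $m$ and a factor polylogarithmic in $m$ in the error. The lower bound holds against adaptive algorithms. The upper bound uses one sample, drawn without looking at the labels, that serves any Lipschitz loss. Our main tool is a change of density theorem that does for arbitrary convex sets what the \emph{$\ell_1$ Lewis weights} do for subspaces, with metric entropy in place of dimension. It gives relative error guarantees for classification with any convex regularizer and for $\ell_1$ regression over any compact convex set. We also show that the best label-oblivious importance sampling distribution can be found, up to constant factors, in polynomial time.
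\end{abstract}

\section{Introduction}

A coreset replaces a large training set with a few weighted points. If the points can be chosen from the features alone, then the coreset saves labels as well as computation. Mai, Musco, and Rao \cite{MMR} showed that this is possible for linear classifiers. Given a data matrix $X\in\R^{n\times d}$, a sample of $\tilde O(d/\epsilon^2)$ rows, drawn using the $\ell_1$ Lewis weights, approximates the logistic or hinge loss of every $\beta$ to within $\epsilon(\norm{X\beta}_1+n)$. This becomes a relative error bound in terms of the complexity measure $\mu_y(X)$ of \cite{MSSW}.

Lewis weights are a property of the subspace $\{X\beta\}$. As \cite{MMR} point out, the resulting bound does not benefit from regularization. It is vacuous for kernel methods and other classes of full dimension, and in their experiments no one sampling distribution wins on all datasets. This leaves a basic question. \emph{For a given dataset and class of predictors, how many labels are needed, and how should they be chosen?}

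We answer this question for all convex classes. Identify a predictor with the vector $h\in\R^n$ of its values on the data, and a class with a compact convex set $K\subset\R^n$ containing $0$. Examples include linear predictors in any norm ball, kernel balls, and bounded Lipschitz or monotone functions. For hidden labels $y\in\{-1,1\}^n$, let $L(h)=\sum_{i=1}^n f(y_ih_i)$. An algorithm knows $K$, reads some labels, and outputs a function $\hat L$. Its \emph{error} is
\begin{align}\label{eq:error}
\max_{y\in\{-1,1\}^n}\ \E\ \sup_{h\in K}\big|\hat L(h)-L(h)\big|.
\end{align}
Our results are stated in terms of the following quantity.

\begin{definition}[Entropy Complexity Measure]\label{def:r}
For compact $K\subset\R^n$ and an integer $k\ge1$, the entropy number $e_k(K)$ is the least $\rho$ such that $2^{k-1}$ closed $\ell_1$ balls of radius $\rho$ cover $K$. Let
$$r_m(K)=\max_{1\le k\le m}\sqrt{k/m}\cdot e_k(K).$$
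\end{definition}

For example, if $K$ is the $\ell_1$ unit ball of a $d$-dimensional subspace then $r_m(K)=O(\sqrt{d/m})$, which is the rate of Lewis weight sampling.

\subsection{Our Results}

An algorithm can always read a set $S$ of labels outright. Let $K_{\bar S}$ be $K$ with the coordinates in $S$ set to zero. Our main result is that, apart from this option, $r_m$ determines the optimal error.

\begin{theorem}[Label Complexity of a Convex Class]\label{thm:main}
Let $K\subset\R^n$ be compact and convex with $0\in K$. Let $f$ be the logistic loss, the hinge loss, or the ReLU. For $m\ge1$ put $r^*_m=\min_{|S|\le 2m}r_m(K_{\bar S})$. For universal constants $C,c>0$:
\begin{enumerate}
\item There is a non-adaptive algorithm that reads at most $3m$ labels and has error at most $C\log^{7/2}(2m)\cdot r^*_m$. The same queries give this bound for any $1$-Lipschitz $f$.
\item Every randomized adaptive algorithm that reads at most $m$ labels has error at least $c\cdot r^*_m/\log(2m)$.
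\end{enumerate}
\end{theorem}

Both bounds hold for each individual $K$. The gap between them does not depend on $n$, on the dimension of $K$, or on any bound on the data. In particular, adaptivity never helps by more than a factor $3$ in the labels and a polylogarithmic factor in the error. For the logistic loss, $L(h)$ is $\frac12\ip{y,h}$ plus a term that does not involve $y$. So the theorem also settles \emph{non-convex} classes for this loss, by passing to the convex hull.

We prove three further results. See Table \ref{tab} for a comparison with earlier bounds.
\begin{itemize}
\item \emph{Training.} Minimizing $\hat L$ gives excess loss $\tilde O(r_m(K))$ for any $1$-Lipschitz loss. For the absolute loss with noisy labels this is optimal for every $K$, up to logarithmic factors (Theorem \ref{thm:train}).
\item \emph{Relative error.} With any convex regularizer, $d$ can be replaced by an effective dimension $d_K$ (Corollary \ref{cor:rel}). We also obtain $(1+\epsilon)$-approximate active $\ell_1$ regression over any compact convex set, up to a chosen additive term (Corollary \ref{cor:l1}).
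\item \emph{An efficient algorithm.} Given linear optimization over $K$, one can compute in polynomial time a distribution that competes with every label-oblivious importance sampling distribution, including Lewis weights and uniform sampling (Theorem \ref{thm:warm}).
\end{itemize}

\begin{table}[h]
\small\centering
\begin{tabular}{c|c|c|c}
\textbf{Class} & \textbf{Samples} & \textbf{Error} & \textbf{Ref.}\\\hline
any convex $K$ & $3m$ & additive $\tilde O(r^*_m)$, tight for each $K$ & Thm. \ref{thm:main}\\\hline
any convex regularizer & $\tilde O((1+d_K)\mu^2/\epsilon^2)$ & relative & Cor. \ref{cor:rel}\\\hline
linear & $\tilde O(d\mu^2/\epsilon^2)$ & relative & \cite{MMR}\\\hline
linear, logistic loss & $\tilde O(d\mu/\epsilon^2)$ & relative & \cite{MO}\\\hline
$\lambda\norm{\beta}_1$, $\lambda\norm{\beta}_2$ or $\lambda\norm{\beta}_2^2$ & $\tilde O\big(\frac{n}{\lambda\epsilon^2}\big)$ or $O\big(\frac{n^2}{\lambda^2\epsilon^2}\big)$ & relative, for $\norm{x_i}_2\le1$ & \cite{AMOP}
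\end{tabular}
\caption{Our bounds (first two rows) and earlier ones. $\tilde O(\cdot)$ suppresses polylogarithmic factors.}\label{tab}
\end{table}

Theorem \ref{thm:main} concerns labels, not running time, and we do not know an efficient algorithm that attains it. Its estimator evaluates a weighted sample on a \emph{rounded} predictor $\phi(h)$, where the map $\phi$ depends only on $K$ and $m$. Importance sampling needs such a step in general. If $K$ is the $\ell_1$ unit ball then $r_m(K)\le1$, while unbiased weights $w$ with at most $m$ nonzero entries have ReLU error at least $\E\norm{w}_\infty-1\ge n/m-1$. Our lower bounds concern additive error. For relative error without regularization, the dependence on $\mu$ in \cite{MO} remains better than ours.

\smallskip
\noindent\textbf{Theoretical Approach.} As in \cite{MMR}, the contraction principle reduces every Lipschitz loss to a linear Rademacher process. We must then find a density under which this process is small, without any linear algebra. Covering numbers alone do not suffice: the $n$ standard basis vectors have entropy $\log n$ and cannot be subsampled. The obstacle is the \emph{spikes} of a predictor, meaning its entries that are much larger than the density expects.

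Convexity removes this obstacle. Let $h$ be a random element of $K$ and average it with $j-1$ independent copies. The average lies in $K$, so $kj$ bits describe it to accuracy $e_{kj}(K)$. By symmetry, these bits carry only $k$ bits of information about $h$. Yet the spikes of $h$ stand out in the average, and we show that only about a $1/j$ fraction of the description error falls on them. So at a cost of roughly $k$ bits, we locate the spikes to the accuracy that $kj$ bits would give. Iterating over $j$, chaining over $k$, and applying a minimax argument produces the density.

\subsection{Related Work}

The closest work is \cite{MMR}, whose contraction step we reuse. It rests on the theory of embedding subspaces of $L_1$ \cite{Lewis,BLM,Tal,CP}. That theory has been extended to sums of norms \cite{JLLS} and to active $\ell_1$ regression \cite{CD,PPP}, with bounds in terms of the dimension. For least squares, \cite{GKMMZ} exploit a constraint set by enclosing it in an ellipsoid.

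\smallskip
\noindent\textbf{Regularized Classification Losses.} Uniform sampling for regularized losses is analyzed in \cite{CIMPS}. Alishahi et al.\ \cite{AMOP} give dimension-free sampling bounds for three regularizers and prove them tight on worst-case data. We instead characterize each dataset, and compare against all algorithms.

\smallskip
\noindent\textbf{Other Related Work.} For \emph{bounded} classes and a \emph{given} sampling distribution, metric entropy characterizes sample complexity up to factors polynomial in the accuracy \cite{BI,HPR}. Here the class has no uniform bound and the distribution must be constructed. In information-based complexity, Heinrich \cite{Hei} showed that adaptivity can give polynomial gains for linear problems. Theorem \ref{thm:main} rules this out for every linear map on the cube $\{-1,1\}^n$.

Several ingredients of our proofs come from elsewhere. Comparing the entropy of one sample with that of a combination of independent copies is in the spirit of Gilmer \cite{Gil}, whose method Brakensiek and Guruswami \cite{BG} applied to sparsifying Boolean codes. Recovering large entries by a median of noisy sums is the idea of CountSketch \cite{CCF}. Chaining with relative entropy appears in \cite{AB,AAV}, and the passage from global to local packings in \cite{YB}. Choosing a design by minimizing a Gaussian width, which is related to our warm up, appears in \cite{KJKJ}.

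\section{Preliminaries}

\noindent\textbf{Notation.} $C$ and $c$ denote positive universal constants that may change between lines, and $\ell=\log_2(2m)$. We write $u\circ v$ for the entrywise product, $B_1$ for the $\ell_1$ unit ball, and $\norm{x}_K=\sup_{h\in K}|\ip{x,h}|$. Inequalities between vectors are entrywise. The vector $\sigma$ always consists of independent uniform signs. Mutual information $I$ and divergence $\KL$ are in nats.

With the sign convention of \cite{MMR}, the logistic loss is $\ln(1+e^z)$ and the hinge loss is $\max(0,1+z)$. Let $\fo(z)=(f(z)-f(-z))/2$. Then $f(y_ih_i)-y_i\fo(h_i)$ does not depend on $y_i$. For both losses and the ReLU, $\fo$ has slope in $[1/2,1]$, so it is a bijection of $\R$ with a $2$-Lipschitz inverse.

If $K\subseteq\rho B_1$ spans at most $d$ dimensions, the usual volume bound gives
\begin{align}\label{eq:vol}
e_k(K)\le 3\rho\cdot2^{-(k-1)/d},\qquad\text{and so}\qquad \sqrt k\,e_k(K)\le C\rho\sqrt d.
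\end{align}

\noindent\textbf{Basic sampling results.} We use symmetrization, $\E\norm{\sum_j(Y_j-\E Y_j)}\le2\E\norm{\sum_j\sigma_jY_j}$ for independent $Y_j$, together with the following.

\begin{theorem}[Contraction, {\cite[Theorems 4.4 and 4.12]{LT}}]\label{thm:lt}
For any seminorm, $\E\norm{a\circ\sigma}\le\E\norm{b\circ\sigma}$ whenever $|a|\le|b|$. For a bounded set $V$, weights $w_j$, and $\Lambda$-Lipschitz functions $g_j$ with $g_j(0)=0$,
$$\E\sup_{v\in V}\Big|\sum_j\sigma_jw_jg_j(v_j)\Big|\le2\Lambda\,\E\sup_{v\in V}\Big|\sum_j\sigma_jw_jv_j\Big|.$$
\end{theorem}

We also use the chain rule, data processing, Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$, and the Donsker--Varadhan inequality $\E_Pg\le\KL(P\|Q)+\ln\E_Qe^g$. The sample enters our analysis only through the next property.

\begin{definition}[Regular Noise]
For $p\in\R^n_{>0}$, a mean zero random vector $Z\in\R^n$ is \emph{$p$-regular} if $\E e^{\ip{Z,x}}\le\exp(\sum_ix_i^2/p_i)$ whenever $|x|\le p$.
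\end{definition}

Let $Z$ be $p$-regular and $\alpha\in[-1,1]^n$. Directly from the definition,
\begin{align}\label{eq:reg}
\alpha\circ Z\text{ is $p'$-regular, for any $p'>0$ with $p'_i\le p_i$ wherever }\alpha_i\ne0.
\end{align}

\section{Warm Up: The Best Importance Sampling Distribution}

We first consider ordinary coresets. Keep point $i$ independently with probability $p_i\in(0,1]$ and give it weight $1/p_i$. Let $\xi_i$ indicate that it is kept. Since $L(0)=nf(0)$ is known, the relevant error is
$$\err_f(p)=\max_y\ \E\sup_{h\in K}\Big|\sum_{i=1}^n\Big(\frac{\xi_i}{p_i}-1\Big)\big(f(y_ih_i)-f(0)\big)\Big|.$$
The point of this section is that contraction loses only a constant factor when the labels are unknown. This turns the choice of $p$ into a convex program.

\begin{theorem}[Importance Sampling -- Efficient Design]\label{thm:warm}
Given $m\ge1$, $\eta>0$, and an oracle for linear optimization over $K$, one can compute in time $\mathrm{poly}(n,1/\eta)$ probabilities $\hat p$ with $\sum_i\hat p_i\le6m$ such that the following holds with probability $9/10$. For each loss $f$ in Theorem \ref{thm:main} and every $p$ with $\sum_ip_i\le m$,
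$$\err_f(\hat p)\le32\,\err_f(p)+\eta\cdot\max_{h\in K}\norm{h}_1.$$
\end{theorem}

\begin{proof}
Let $U_i$ be independent and uniform in $[0,1]$. Put $\zeta_i(t)=\one[U_i\le t]/t-1$ and $G(p)=\E\norm{(\sigma_i\zeta_i(p_i))_i}_K$. Symmetrization and contraction give $\err_f(p)\le4G(p)$. Conversely, comparing $y$ with $-y$ and averaging over $y$ gives $\err_f(p)\ge\E\sup_h|\sum_i\sigma_i\zeta_i(p_i)\fo(h_i)|$. Contraction with $\fo^{-1}$ then gives $G(p)\le4\err_f(p)$.

If $t'\le t$ then $\E[\zeta_i(t')\mid\zeta_i(t)]=\zeta_i(t)$. If $t'>t$, this conditional expectation is a nonnegative multiple of $\zeta_i(t)$. In particular, by Jensen's inequality, $G$ is nonincreasing in each $p_i$.

For each $i$, let $(x_{i,t})_t$ be a probability vector on $t\in\{1,\frac12,\ldots,2^{-\lceil\log_2n\rceil}\}$. Consider minimizing
$$\Gamma(x)=\E\Big\|\Big(\sigma_i\sum_tx_{i,t}\zeta_i(t)\Big)_i\Big\|_K\qquad\text{subject to}\qquad\sum_{i,t}t\,x_{i,t}\le3m.$$
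Rounding $p$ up to these levels gives total mass at most $2m+1$, so $\min\Gamma\le G(p)$. The function $\Gamma$ is convex. Two oracle calls give an unbiased subgradient with entries at most $2n\max_K\norm{h}_1$ in magnitude. So projected stochastic subgradient descent \cite{NJLS} finds, in the stated time and with probability $9/10$, a feasible $x$ within $\frac\eta8\max_K\norm{h}_1$ of optimal.

Let $\hat p_i$ be a median of the distribution $(x_{i,t})_t$. Then $\hat p_i\le2\sum_tt\,x_{i,t}$, so $\sum_i\hat p_i\le6m$. Also $\E[\sum_tx_{i,t}\zeta_i(t)\mid\zeta_i(\hat p_i)]=a_i\zeta_i(\hat p_i)$ with $a_i\ge1/2$. Jensen's inequality and Theorem \ref{thm:lt} give $G(\hat p)\le2\Gamma(x)$. Hence $\err_f(\hat p)\le8\Gamma(x)$, and the theorem follows.
\end{proof}

\section{Extension of Lewis Weights to Convex Sets}

Theorem \ref{thm:warm} does not say how large the optimal error is, or whether other algorithms do better. For this we need our main structural result.

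\begin{theorem}[Convex Class -- Change of Density]\label{thm:density}
Let $K\subset\R^n$ be compact and convex with $0\in K$, let $m\ge1$, and let $\Delta=C\ell^{7/2}r_m(K)$. There are sampling values $p\in\R^n_{>0}$ with $\sum_ip_i=m$, and a map $\phi:K\to\R^n$ with finite range and $\phi(0)=0$, such that for every $p$-regular $Z$,
$$\sup_{h\in K}\norm{h-\phi(h)}_1\le\Delta\qquad\text{and}\qquad\E\sup_{h\in K}|\ip{Z,\phi(h)}|\le\Delta.$$
\end{theorem}

\begin{corollary}[Convex Class -- Additive Error Coreset]\label{cor:add}
With $p,\phi,\Delta$ as above, draw $i_1,\ldots,i_m$ independently with $\Pr[i_j=i]=p_i/m$. For any $1$-Lipschitz $f_1,\ldots,f_n$, let $L(h)=\sum_if_i(h_i)$ and
$$\hat L(h)=L(0)+\sum_{j=1}^m\frac{f_{i_j}(\phi(h)_{i_j})-f_{i_j}(0)}{p_{i_j}}.$$
Then $\E\sup_{h\in K}|\hat L(h)-L(h)|\le5\Delta$. The same holds if each draw of $i$ uses a fresh random $1$-Lipschitz function with mean $f_i$.
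\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:add}]
Let $Z=\sum_j\sigma_j\one_{\{i_j\}}/p_{i_j}$. Since $\cosh z\le1+z^2$ on $[-1,1]$, for $|x|\le p$ we have
$$\E e^{\ip{Z,x}}=\Big(\sum_i\frac{p_i}m\cosh\frac{x_i}{p_i}\Big)^m\le\exp\Big(\sum_i\frac{x_i^2}{p_i}\Big).$$
So $Z$ is $p$-regular. We have $\E\hat L(h)=L(\phi(h))$. Symmetrization, followed by contraction conditional on the draws, gives $\E\sup_h|\hat L(h)-L(\phi(h))|\le4\E\sup_h|\ip{Z,\phi(h)}|\le4\Delta$. Finally, $|L(\phi(h))-L(h)|\le\Delta$.
\end{proof}

Part 1 of Theorem \ref{thm:main} follows by reading the labels in the optimal set $S$ and applying the corollary to $K_{\bar S}$ with $f_i(z)=f(y_iz)$. Part 2 is proven in Appendix \ref{sec:lower}. Note that the same $p$ serves every multiple $sK$, with the map $h\mapsto s\phi(h/s)$ and error $5s\Delta$.

We turn to Theorem \ref{thm:density}. We may assume that $m$ is a power of two. Indeed, rounding $m$ down increases $r_m$ by at most a factor $\sqrt2$, and by \eqref{eq:reg} we may increase $p$ afterwards. Write $r=r_m(K)$, and assume $r>0$, since otherwise $K=\{0\}$. Fix a finite set $N\subset K$ that contains $0$ and is within $\ell_1$ distance $r$ of every point of $K$.

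\subsection{Locating the Spikes}

Let $h$ be a random element of $N$. A \emph{description} of $h$ is a triple $(u,a,b)$ of finitely valued random vectors, jointly distributed with $h$, such that $a,b\ge0$ and
$$|h_i-u_i|\le\max(a_i,b_i)\quad\text{for all }i.$$
We think of $u$ as an estimate of $h$, of $a$ as the spiky part of its error, and of $b$ as the flat part. Put $\bar a_i=\E a_i$ and $\bar b_i=(\E b_i^2)^{1/2}$, and let $A=\sum_i\bar a_i$ and $B=\sum_i\bar b_i$. The next lemma is the only place in the proof of Theorem \ref{thm:density} where we use the convexity of $K$.

\begin{lemma}[One Round]\label{lem:round}
Let $j,M\ge1$ be integers, let $t\ge5$ be odd, and let $e=e_M(K)$. For every description $(u,a,b)$ there is a description $(u',a',b')$ with
\begin{align*}
I(h;u')&\le I(h;u)+tM/j,\\
B'&\le B+64\sqrt j\,A+\sqrt j\,e,\\
A'&\le256\,e+2^{8-t}\big(\sqrt j\,B+2jA+je\big).
\end{align*}
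\end{lemma}

\begin{proof}
Let $Q$ be a map on $K$ with at most $2^{M-1}$ values and $\norm{Q(x)-x}_1\le e$. Let $(h^1,u^1)=(h,u)$, and draw independent copies $(h^2,u^2),\ldots,(h^j,u^j)$. The average $\bar h=\frac1j\sum_lh^l$ lies in $K$. Define the estimate
$$\hat h=jQ(\bar h)-\sum_{l\ge2}\big(u^l+\E[h-u]\big).$$
Then $\hat h-h=V+Y$, where
$$V=j\big(Q(\bar h)-\bar h\big),\qquad Y=\sum_{l\ge2}\big(h^l-u^l-\E[h-u]\big).$$
Here $Y$ is independent of $h$. Put $\bar v_i=\E|V_i|/j$, so that $\sum_i\bar v_i\le e$. Splitting $h_i-u_i$ according to whether its magnitude is at most $b_i$ gives $\E|Y_i|\le\sqrt j\,\bar b_i+2j\bar a_i$. Set
$$\tau_i=64\big(\sqrt j\,\bar b_i+2j\bar a_i+j\bar v_i\big)\ \ge\ 64\big(\E|V_i|+\E|Y_i|\big).$$
Form $t$ such estimates of the same $h$, with fresh copies each time, and let $\tilde h$ be their entrywise median. Let $u_i'$ be the point of $[\tilde h_i-\tau_i,\tilde h_i+\tau_i]$ closest to $u_i$.

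\smallskip\noindent\textbf{Information.} Given $\mathbf u=(u^1,\ldots,u^j)$, the $h^l$ are independent. Hence
$$\sum_lI(h^l;Q(\bar h)\mid\mathbf u)\le I(h^1,\ldots,h^j;Q(\bar h)\mid\mathbf u)\le M.$$
The $j$ terms are equal by symmetry. As $u^2,\ldots,u^j$ are independent of $(h,u)$, we get $I(h;\hat h\mid u)\le M/j$. The $t$ estimates are independent given $(h,u)$, so together they carry information at most $tM/j$ about $h$ given $u$. Since $u'$ is a function of $u$ and these estimates, the first bound follows.

\smallskip\noindent\textbf{Error of the Median.} Fix $i$ and $z>0$. Let $D_i=|\tilde h_i-h_i|$, let $\chi$ be the indicator of $|V_i|>z/2$, and let $\psi_z=\E[\chi\mid h]$. The $j$ variables $\E[\chi\mid h^l]-\E\chi$ are projections of $\chi$ onto mutually orthogonal subspaces of $L_2$. They have the same distribution, because $\chi$ is symmetric in $h^1,\ldots,h^j$. By Bessel's inequality,
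\begin{align}\label{eq:bessel}
\Var(\psi_z)\le\frac1j\Pr\big[|V_i|>z/2\big].
\end{align}
By Markov's inequality, $\E\psi_z+\Pr[|Y_i|>z/2]\le\tau_i/(32z)$. So, given $h$, one estimate misses $h_i$ by more than $z$ with probability $w\le\tau_i/(32z)+|\psi_z-\E\psi_z|$. The median misses only if at least $t/2$ of the estimates do, which has probability at most
$$\min\big(1,(4w)^{t/2}\big)\le\Big(\frac{\tau_i}{4z}\Big)^{t/2}+64(\psi_z-\E\psi_z)^2.$$
Averaging over $h$ and using \eqref{eq:bessel} gives $\Pr[D_i>z]\le(\frac{\tau_i}{4z})^{t/2}+\frac{64}j\Pr[|V_i|>z/2]$. Therefore
\begin{align}\label{eq:tail}
\E\big[D_i\one[D_i>\tau_i]\big]=\int_0^\infty\Pr[D_i>\max(z,\tau_i)]\,dz\le2^{1-t}\tau_i+128\,\bar v_i.
\end{align}

\smallskip\noindent\textbf{The New Description.} If $D_i\le\tau_i$, then $h_i$ lies in the interval defining $u_i'$, so $|h_i-u_i'|\le\min(|h_i-u_i|,2\tau_i)$. Otherwise $|h_i-u'_i|\le2D_i$. So we may take
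$$a_i'=2D_i\one[D_i>\tau_i],\qquad b_i'=\max\big(b_i,\min(a_i,2\tau_i)\big).$$
Summing \eqref{eq:tail} over $i$ gives the bound on $A'$. The bound on $B'$ follows from
\[\E(b_i')^2\le\bar b_i^2+2\tau_i\bar a_i\le\big(\bar b_i+64\sqrt j\,\bar a_i+\sqrt j\,\bar v_i\big)^2.\qedhere\]
\end{proof}

The coefficient of $B$ in the bound on $B'$ is exactly $1$, which lets us iterate with only a logarithmic loss. To state the result, define for thresholds $\theta\in\R^n_{>0}$ the Huber-type function
$$\Psi_\theta(v)=\sum_{i=1}^n\min\big(|v_i|,v_i^2/\theta_i\big).$$
The square root of each summand is concave and increasing in $|v_i|$, so $\Psi_\theta(v+v')\le2\Psi_\theta(v)+2\Psi_\theta(v')$. Also $\Psi_\theta(v)\le\norm{v}_1\le\Psi_\theta(v)+\norm{\theta}_1$, and $\Psi_{\theta'}\le s\Psi_\theta$ whenever $s\ge1$ and $\theta'\ge\theta/s$.

\begin{lemma}[Compression at Rate $k$]\label{lem:compress}
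Let $k\in[1/m,m]$ be a power of two. There are thresholds $\theta_k$ and a random $h_k$, coupled with $h$ and having the same distribution, such that
$$I(h;h_k)\le C\ell^2k,\qquad\norm{\theta_k}_1\le C\ell r\cdot m/k,\qquad\E\Psi_{\theta_k}(h-h_k)\le C\ell r.$$
For $k=1/m$, we may take $h_k$ independent of $h$.
\end{lemma}

\begin{proof}
Let $j_0=\max(1,1/k)$, $q=m/k\le m^2$, and $W=r\sqrt q$. For each power of two $j\in[j_0,q]$, the product $kj$ is an integer in $[1,m]$, and Definition \ref{def:r} gives $\sqrt j\,e_{kj}(K)\le W$.

Start with $u$ the center nearest to $h$ in an optimal cover of $K$ by $2^{kj_0-1}$ balls, with $a=|h-u|$ and $b=0$. Then $\sqrt{j_0}A\le W$ and $B=0$. Also $I(h;u)\le k$, since for $k\le1$ there is only one center.

Fix an odd $t\in\{3\ell+23,3\ell+24\}$. In round $s=1,2,\ldots$, apply Lemma \ref{lem:round} with $j=2^sj_0$ and $M=kj$, stopping once $j=q$. There are fewer than $\ell$ rounds, and none if $j_0=q$. We claim that after round $s$,
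$$\sqrt j\,A\le300W\qquad\text{and}\qquad B\le2^{15}sW.$$
Indeed, by induction round $s$ starts with $\sqrt jA\le300\sqrt2\,W\le425W$. So $B$ grows by at most $(64\cdot425+1)W\le2^{15}W$, and
$$\sqrt j\,A'\le256W+2^{8-t}j\,(B+851W)\le256W+2^{23-t}m^2\ell\,W\le300W.$$
At the end, $A\le300r$, $B\le C\ell r\sqrt q$, and $I(h;u)\le k+\ell tk\le C\ell^2k$.

Set $(\theta_k)_i=\sqrt q\,\bar b_i+rq/n$. Then $\norm{\theta_k}_1\le C\ell rq$ and $\E\Psi_{\theta_k}(h-u)\le A+B/\sqrt q\le C\ell r$. Let $h_k$ be a conditionally independent copy of $h$ given $u$. Then $I(h;h_k)\le I(h;u)$ and $\E\Psi_{\theta_k}(h-h_k)\le4\E\Psi_{\theta_k}(h-u)$.

If $k=1/m$, Pinsker's inequality puts this coupling within total variation $C\ell/\sqrt m$ of the independent one. We always have $\Psi_{\theta_k}(h-h_k)\le2e_1(K)\le2r\sqrt m$. So switching to the independent coupling adds at most $C\ell r$.
\end{proof}

\subsection{Constructing the Density}

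Consider triples $(p,\phi,\kappa)$, where $p\in\R^n_{>0}$ has $\norm{p}_1\le m/2$, $\phi:N\to\R^n$ is a map, and $\kappa:N\to[0,\infty)$ is a cost. Call a triple \emph{admissible} if $\norm{x-\phi(x)}_1\le\kappa(x)$ for all $x\in N$ and
$$\E\max_{x\in N}\big(\ip{Z,\phi(x)}-\kappa(x)\big)\le0\quad\text{for every $p$-regular }Z.$$

\begin{lemma}[Chaining]\label{lem:chain}
For every distribution $\pi$ with full support on $N$, there is an admissible triple with $\E_\pi\kappa\le C\ell^{7/2}r$.
\end{lemma}

\begin{proof}
Let $h\sim\pi$. Apply Lemma \ref{lem:compress} at each of the $2\ell-1$ rates $k=1/m,2/m,4/m,\ldots,m$, taking the $h_k$ independent given $h$. For a large constant $C_1$, set
$$p=\frac1{C_1\ell^2r}\sum_kk\,\theta_k,\qquad\lambda_k=\frac k{r\sqrt\ell}.$$
Then $\norm{p}_1\le m/2$. For $k<m$, let $v_k=h_{2k}-h_k$ and $\Psi_k=\Psi_{p/\lambda_k}$. Both $\theta_k$ and $\theta_{2k}$ are at most $C_1\ell^{3/2}p/\lambda_k$, so
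\begin{align}\label{eq:inc}
\E\Psi_k(v_k)\le C\ell^{5/2}r.
\end{align}
Let $w_k$ be $v_k$ with its $i$th entry set to zero whenever that entry exceeds $p_i/\lambda_k$ in magnitude. Then
\begin{align}\label{eq:split}
\Psi_k(v_k)=\norm{v_k-w_k}_1+\lambda_k\sum_i(w_k)_i^2/p_i.
\end{align}
Write $\E_x$ for expectation given $h=x$, and let $J_k(x)=\KL(\mathrm{law}(h_k\mid h=x)\,\|\,\pi)$. Define
$$\phi(x)=\E h+\sum_{k<m}\E\nolimits_xw_k,\qquad
\kappa(x)=\E\nolimits_x\norm{h-h_m}_1+\sum_{k<m}\Big(\E\nolimits_x\Psi_k(v_k)+\frac{J_k(x)+J_{2k}(x)}{\lambda_k}\Big).$$
We have $\E_\pi J_k=I(h;h_k)\le C\ell^2k$ and $\E\norm{h-h_m}_1\le\E\Psi_{\theta_m}(h-h_m)+\norm{\theta_m}_1\le C\ell r$. With \eqref{eq:inc}, this gives $\E_\pi\kappa\le C\ell^{7/2}r$.

It remains to check admissibility. Since $h_{1/m}$ is independent of $h$, telescoping gives
$$x-\phi(x)=\E\nolimits_x\Big[h-h_m+\sum_{k<m}(v_k-w_k)\Big].$$
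By \eqref{eq:split}, this has $\ell_1$ norm at most $\kappa(x)$. Next, view $w_k$ as a function of the pair $(h_k,h_{2k})\in N^2$, and let
$$G_k(Z)=\E_{\pi\otimes\pi}\exp\Big(\lambda_k\ip{Z,w_k}-\lambda_k^2\sum_i(w_k)_i^2/p_i\Big).$$
As $|\lambda_kw_k|\le p$, any $p$-regular $Z$ has $\E G_k(Z)\le1$. Given $h=x$, the pair has divergence $J_k(x)+J_{2k}(x)$ from $\pi\otimes\pi$. So for each fixed $Z$, the Donsker--Varadhan inequality and \eqref{eq:split} give
$$\ip{Z,\E\nolimits_xw_k}\le\E\nolimits_x\Psi_k(v_k)+\frac{J_k(x)+J_{2k}(x)+\ln G_k(Z)}{\lambda_k}.$$
Summing over $k$ yields $\ip{Z,\phi(x)}-\kappa(x)\le\ip{Z,\E h}+\sum_{k<m}\lambda_k^{-1}\ln G_k(Z)$. The right side does not depend on $x$, and its expectation is at most $0$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $\Delta_0$ be the bound in Lemma \ref{lem:chain}. We claim that some convex combination $\bar\kappa=\sum_s\omega_s\kappa^s$ of the costs of finitely many admissible triples $(p^s,\phi^s,\kappa^s)$ is below $3\Delta_0$ on all of $N$. If not, a separating hyperplane in $\R^N$ gives a distribution $\pi$ with $\E_\pi\kappa\ge3\Delta_0$ for every admissible triple. Costs are nonnegative, so the average of $\pi$ and the uniform distribution would contradict Lemma \ref{lem:chain}.

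Choose $p\ge2\sum_s\omega_sp^s$ with $\norm{p}_1=m$. By Markov's inequality, $g_i=\sum_s\omega_s\one[p_i^s\le p_i]\ge1/2$ for each $i$. We use each triple only on the coordinates where $p$ dominates it. Let
$$\alpha_i^s=\frac{\one[p_i^s\le p_i]}{2g_i}\in[0,1],\qquad\phi=2\sum_s\omega_s\,\alpha^s\circ\phi^s.$$
Since $2\sum_s\omega_s\alpha_i^s=1$, we get $\norm{x-\phi(x)}_1\le2\bar\kappa(x)\le6\Delta_0$. If $Z$ is $p$-regular, then $\alpha^s\circ Z$ is $p^s$-regular by \eqref{eq:reg}. Thus
$$\E\max_x\ip{Z,\phi(x)}\le2\max_x\bar\kappa(x)+2\sum_s\omega_s\E\max_x\big(\ip{\alpha^s\circ Z,\phi^s(x)}-\kappa^s(x)\big)\le6\Delta_0.$$
Now replace $\phi$ by $\phi-\phi(0)$. This at most doubles the first bound and leaves the second unchanged. The range of $\phi$ then contains $0$, so adding the second bound for $Z$ and for $-Z$ gives $\E\max_x|\ip{Z,\phi(x)}|\le12\Delta_0$. Finally, extend $\phi$ to $K$ by first moving to a nearest point of $N$, which adds at most $r$ to the $\ell_1$ error.
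\end{proof}

\subsection{Relative Error Coresets}

Let $R:\R^n\to[0,\infty]$ be convex and lower semicontinuous with $R(0)=0$, and let $F=L+R$. For a linear model, $R(h)$ is the least penalty of any $\beta$ with $X\beta=h$. We assume a known $\mu\ge1$ with
\begin{align}\label{eq:mu}
\norm{h}_1+n\le\mu\cdot F(h)\quad\text{for all }h.
\end{align}
For linear models with the logistic or hinge loss, the relative error proof of \cite{MMR} shows that $\mu=O(\mu_y(X))$ is valid even with no penalty. A penalty can only help.

\begin{corollary}[Convex Regularizer -- Relative Error Coreset]\label{cor:rel}
Let $f\ge0$ be $1$-Lipschitz with $|f-\relu|\le1$, let $\epsilon\in(0,1)$, and assume \eqref{eq:mu}. Put
$$K=\{h:\norm{h}_1\le n,\ R(h)\le n/\mu\},\qquad d_K=\sup_{k\ge1}\ k\cdot(e_k(K)/n)^2.$$
From $\tilde O((1+d_K)\mu^2/\epsilon^2)$ non-adaptive label queries one can form $\hat F$ such that, with probability $9/10$, $|\hat F(h)-F(h)|\le\epsilon F(h)$ for all $h$ with $R(h)<\infty$. The hidden logarithms do not involve $n$.
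\end{corollary}

\begin{proof}
Let $s=s(h)\ge1$ be the least power of two with $h\in sK$. By \eqref{eq:mu} and convexity, $h\in(\mu F(h)/n)K$, so $s\le2\mu F(h)/n$. Estimate $L(h)$ by Corollary \ref{cor:add} for $sK$, using one sample for all $s$, and add $R(h)$.

If $s\ge4\mu/\epsilon$, first replace $f$ by the ReLU. This changes $L(h)$ by at most $n\le\epsilon F(h)/2$. By homogeneity, all these large scales have the same worst-case estimation error after dividing by $s$. So there are only $J=O(\log(2\mu/\epsilon))$ distinct normalized errors, each with mean at most $5\Delta$. With probability $9/10$, all are at most $50J\Delta$. Since $r_m(K)\le n\sqrt{d_K/m}$, the estimation error at $h$ is then at most
$$50J\Delta s\le CJ\mu\,\ell^{7/2}\sqrt{d_K/m}\cdot F(h).$$
This is at most $\epsilon F(h)/2$ for the stated number of queries.
\end{proof}

For a $d$-dimensional linear model, \eqref{eq:vol} gives $d_K=O(d)$, and we recover the sample size of \cite{MMR}. The bound now also improves with regularization. For example, take the penalty $\lambda\norm{\beta}_2^2$ in any feature space, and let $\gamma_1,\ldots,\gamma_n$ be the eigenvalues of the kernel matrix. Then, with no bound on the norms of the data,
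$$d_K=O(D),\qquad\text{where }D=\sum_j\frac{\gamma_j}{\gamma_j+\lambda\mu}.$$
To see this, note that $K$ lies in an ellipsoid with squared semi-axes $n\gamma_j/(\lambda\mu)$. Split $h\in K$ into a head, along the at most $2D$ axes with $\gamma_j\ge\lambda\mu$, and a tail. The tails have $\ell_2$ norm at most $\sqrt n$ and lie in an ellipsoid of Gaussian width at most $\sqrt{2nD}$. By Sudakov's inequality \cite[Theorem 3.18]{LT} and $\norm{\cdot}_1\le\sqrt n\norm{\cdot}_2$, their $k$th entropy number is $O(n\sqrt{D/k})$. The heads have $\ell_1$ norm at most $2n$, so \eqref{eq:vol} gives the same bound for them. Adding the two covers bounds $e_{2k-1}(K)$, which proves the claim.

For the absolute loss, no parameter like $\mu$ is needed. The next result extends active $\ell_1$ regression \cite{CD,PPP} from subspaces to convex sets.

\begin{corollary}[Constrained $\ell_1$ Regression]\label{cor:l1}
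Let $K$ be compact and convex, with $\ell_1$ diameter at most $2^{J-1}\eta$ for some $\eta>0$ and integer $J\ge1$. Let $K_\eta=(K-K)\cap\eta B_1$ and $\epsilon\in(0,1)$, and suppose that $CJ\ell^{7/2}r_m(K_\eta)\le\epsilon\eta$. Then for any $y\in\R^n$, $Jm$ non-adaptive queries suffice to find, with probability $9/10$, some $\hat h\in K$ with
$$\norm{\hat h-y}_1\le(1+\epsilon)\OPT+\epsilon\eta,\qquad\text{where }\OPT=\min_{h\in K}\norm{h-y}_1.$$
\end{corollary}

\begin{proof}
Draw $J$ independent batches using the sampling values of $K_\eta$. Start at any $h\in K$, and run one phase for each $s=2^{J-1}\eta,\ldots,2\eta,\eta$. We have $(K-h)\cap sB_1\subseteq(s/\eta)K_\eta$. So we can apply Corollary \ref{cor:add} to a fresh batch, with $f_i(z)=|h_i+z-y_i|$. The unknown constant $L(0)$ does not affect minimization. Except with probability $1/(10J)$, this moves $h$ to a point whose loss is within $\epsilon's$ of the best in $K\cap(h+sB_1)$, where $\epsilon'=\epsilon/20$.

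The first phase searches all of $K$, so it ends with excess loss at most $\epsilon's$. By induction, so does each later phase with $s\ge4\OPT$, because it starts within distance $2\OPT+2\epsilon's\le s$ of an optimum. The last of all these phases has scale $s_0\le\max(\eta,8\OPT)$. Each remaining phase adds at most $\epsilon's$ to the loss. So the final excess is at most $2\epsilon's_0\le\epsilon(\OPT+\eta)$.
\end{proof}

\appendix

\section{Lower Bounds for Adaptive Algorithms}\label{sec:lower}

We now prove Part 2 of Theorem \ref{thm:main}, along with the following bound for training. Suppose that each point $i$ has an unknown label distribution with bounded support in $\R$, and that each query of $i$ returns a fresh draw $Y_i$. Let $L(h)=\sum_i\E|h_i-Y_i|$.

\begin{theorem}[Absolute Loss -- Optimal Excess Loss]\label{thm:train}
Let $K$ be compact and convex with $0\in K$. Among adaptive algorithms that make at most $m$ queries and output $\hat h\in K$, the optimal worst-case value of $\E L(\hat h)-\min_KL$ lies between $c\,r_m(K)/\ell$ and $C\ell^{7/2}r_m(K)$.
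\end{theorem}

Both lower bounds take two steps. Running the algorithm on pure noise shows that $K$ nearly fits in a box. Inside that box, a packing of $K$ yields label distributions that are hard to tell apart. The next lemma contains the common part, and does not assume convexity.

\begin{lemma}[Hard Instances]\label{lem:hard}
Let $T\subset\R^n$ be compact, let $\nu\ge0$ have $\norm{\nu}_1\le m$, and let $0<\delta\le r_m(T)/32$. Suppose that $\norm{\theta}_T\le\delta$ for every $\theta$ with
\begin{align}\label{eq:hidden}
\norm{\theta}_\infty\le1/2\qquad\text{and}\qquad\sum_i\nu_i\theta_i^2\le1/4.
\end{align}
Then there are $P\ge2$ points $t^1,\ldots,t^P\in T$, a number $\gamma\in(0,1/10]$ with $2m\gamma^2\le\frac1{10}\ln P$, and continuous nondecreasing surjections $g_i:\R\to[-1,1]$ with the following property. The nonnegative functions
$$D_a(h)=\gamma\sum_{i=1}^n\int_{t^a_i}^{h_i}\big(g_i(z)-g_i(t_i^a)\big)\,dz$$
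satisfy $D_a(h)+D_{a'}(h)\ge c\,r_m(T)/\ell$ for all $h\in\R^n$ and all $a\ne a'$.
\end{lemma}

\begin{proof}
\textbf{A Box.} Let $\nu_i'=\nu_i+1/n$, so that $\norm{\nu'}_1\le2m$. Fix $t\in T$. If $x\in[0,1]^n$ and $\ip{\nu',x}\le1$, then $\theta=\frac12x\circ\sign(t)$ satisfies \eqref{eq:hidden}, so $\sum_ix_i|t_i|\le2\delta$. By linear programming duality, some $\lambda\ge0$ has $\lambda+\sum_i(|t_i|-\lambda\nu_i')_+\le2\delta$. Hence $\sum_i(|t_i|-2\delta\nu'_i)_+\le2\delta$. Put $b=4\delta\nu'$. Then $\norm{b}_1\le8m\delta$, and each difference of two points of $T$ is within $\ell_1$ distance $4\delta$ of the box $[-b,b]$.

\smallskip\noindent\textbf{A Local Packing.} Let $k$ attain the maximum in $r_m(T)$, and let $\rho=e_k(T)\ge32\delta$. A maximal subset of $T$ with pairwise distances above $\rho/2$ has more than $2^{k-1}$ points. By the choice of $k$, we have $e_{\lceil k/2\rceil}(T)\le2\rho$. So one ball of radius $2\rho$ contains $P>2^{\lfloor k/2\rfloor}$ of these points. Call them $t^1,\ldots,t^P$. Since $P\ge\max(2,2^{k/3})$, the value $\gamma=\frac1{10}\sqrt{k/m}$ meets the requirements.

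Let $x^a$ be $t^a-t^1$ clipped entrywise to $[-b,b]$. Then $\norm{x^a}_1\le4\rho$, and for $a\neq a'$ we have $\norm{x^a-x^{a'}}_1\ge\rho/2-8\delta\ge\rho/4$.

\smallskip\noindent\textbf{Separation.} Let $b'=b/(8m)$, so that $\norm{b'}_1\le\rho$, and let $\Lambda=\ln(1+8m)$. Define
$$g_i(t_i^1+z)=\frac{\sign(z)}\Lambda\ln\Big(1+\frac{\min(|z|,b_i)}{b'_i}\Big).$$
For $z$ between $x_i^a$ and $x_i^{a'}$, the slope is at least $s_i=1/\big(\Lambda(b_i'+|x_i^a|+|x_i^{a'}|)\big)$. Suppose that $x_i^a\ne x_i^{a'}$. The interval between them, shifted by $t^1_i$, lies between $t_i^a$ and $t_i^{a'}$. Wherever $h_i$ is, one of the two integrals for coordinate $i$ crosses half of this interval, and so is at least $s_i(x_i^a-x_i^{a'})^2/8$. All the integrals are nonnegative. By Cauchy--Schwarz,
$$D_a(h)+D_{a'}(h)\ge\frac\gamma8\cdot\frac{\norm{x^a-x^{a'}}_1^2}{\sum_i1/s_i}\ge\frac\gamma8\cdot\frac{(\rho/4)^2}{9\rho\Lambda}.$$
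Since $\gamma\rho=r_m(T)/10$, the lemma follows.
\end{proof}

We use Fano's inequality in the following form. If $P\ge2$ distributions each have divergence at most $\frac1{10}\ln P$ from a common distribution, then any rule for identifying them errs with probability at least $1/4$ on one of them. Below, a \emph{transcript} consists of the algorithm's coins, queries, and answers.

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 2]
Let $\delta>0$ be an upper bound on the error \eqref{eq:error}. Let $\norm{\cdot}=\norm{\cdot}_{\fo(K)}$, with $\fo$ applied entrywise. The loss functions of two label vectors $y,y'$ are at uniform distance $\norm{y-y'}$ on $K$. Let $\hat y$ be a label vector whose loss function is uniformly closest to $\hat L$. Then $\E\norm{\hat y-y}\le2\delta$ for every $y$.

\smallskip\noindent\textbf{Removing Frequently Read Points.} Run the algorithm on uniformly random labels, and let $U$ be the set of points that it does not read. Let $S=\{i:\Pr[i\in U]<1/2\}$, so $|S|\le2m$. Given the transcript, the labels in $U$ are still uniform. By their symmetry, then Jensen's inequality, then Theorem \ref{thm:lt},
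\begin{align}\label{eq:rad}
2\delta\ge\E\norm{\one_U\circ\sigma}\ge\E\norm{(\E\one_U)\circ\sigma}\ge\tfrac12\E\norm{\one_{\bar S}\circ\sigma},
\end{align}
where $\sigma$ is independent of $U$. For $\theta\in[-\frac12,\frac12]^n$ supported on $\bar S$, set $y_i=1$ on $S$ and draw the other labels independently with means $\theta_i$. Let $\mathcal P_\theta$ be the law of the transcript, and let $\hat\theta=\hat y-\one_S$. Symmetrization and \eqref{eq:rad} give $\E\norm{\one_{\bar S}\circ y-\theta}\le8\delta$. Therefore
\begin{align}\label{eq:est}
\E_{\mathcal P_\theta}\norm{\hat\theta-\theta}\le10\delta.
\end{align}

\smallskip\noindent\textbf{Pure Noise.} Let $T=\fo(K_{\bar S})$, viewed as a subset of $\R^{\bar S}$. On vectors supported on $\bar S$, the seminorm $\norm{\cdot}$ equals $\norm{\cdot}_T$. As $\fo^{-1}$ is $2$-Lipschitz, $r_m(T)\ge r_m(K_{\bar S})/2\ge r^*_m/2$.

Let $\nu_i$ be the probability under $\mathcal P_0$ that label $i$ is read. If $\theta$ satisfies \eqref{eq:hidden}, the chain rule gives
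\begin{align}\label{eq:kl}
\KL(\mathcal P_0\|\mathcal P_\theta)=-\tfrac12\sum_i\nu_i\ln(1-\theta_i^2)\le1/4.
\end{align}
So the two laws overlap in mass at least $1/2$. Integrating $\norm{\theta}\le\norm{\hat\theta}+\norm{\hat\theta-\theta}$ over the overlap and using \eqref{eq:est} gives $\norm{\theta}_T\le40\delta$.

\smallskip\noindent\textbf{Testing.} If $r_m(T)<32\cdot40\delta$, we are done. Otherwise apply Lemma \ref{lem:hard} with $40\delta$ in place of $\delta$, and set $\theta_i^a=\gamma g_i(t_i^a)$. Take $h=t^{a'}$ in the lemma. Since each $g_i$ is nondecreasing,
$$c\,r_m(T)/\ell\le D_a(t^{a'})\le\ip{\theta^{a'}-\theta^a,t^{a'}-t^a}\le2\norm{\theta^{a'}-\theta^a}.$$
By the chain rule, $\KL(\mathcal P_{\theta^a}\|\mathcal P_0)\le m\gamma^2$. So the rule that picks the $\theta^a$ nearest to $\hat\theta$ errs with probability at least $1/4$ for some $a$. When it errs, $\norm{\hat\theta-\theta^a}\ge c\,r_m(T)/(4\ell)$. Comparing with \eqref{eq:est} completes the proof.
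\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
For the upper bound, minimize the estimator of Corollary \ref{cor:add}, ignoring the constant $L(0)$. For the lower bound, let $\delta>0$ bound the worst-case expected excess loss, and fix $H>\max_K\norm{h}_\infty$.

First let $Y_i=\pm H$ with mean $H\theta_i$, so that $L(h)=nH-\ip{\theta,h}$ on $K$. Let $\nu_i$ be the expected number of queries to $i$ when $\theta=0$. If $\theta$ satisfies \eqref{eq:hidden}, then \eqref{eq:kl} holds for both $\theta$ and $-\theta$. By Pinsker's inequality, their transcript laws overlap in mass at least $1-2/\sqrt8\ge1/4$. At any $h\in K$, the two excess losses sum to $\max_K\ip{\theta,\cdot}+\max_K\ip{-\theta,\cdot}\ge\norm{\theta}_K$. Hence $\norm{\theta}_K\le8\delta$.

If $r_m(K)<32\cdot8\delta$, we are done. Otherwise apply Lemma \ref{lem:hard} to $K$ with $8\delta$ in place of $\delta$, and set $\theta_i^a=\gamma g_i(t_i^a)$. In instance $a$, the label $Y_i$ equals $\pm H$ with probabilities $(1-\gamma\pm\theta_i^a)/2$. With the remaining probability $\gamma$, it is drawn from the distribution function $(1+g_i)/2$.

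On $(-H,H)$, the derivative of $\E|z-Y_i|$ is $\gamma g_i(z)-\theta_i^a$. So $t^a$ minimizes the loss, and the excess loss of $h\in K$ is exactly $D_a(h)$. Relative to the same construction with $\theta^a$ replaced by $0$, each query contributes divergence at most $\gamma^2/(1-\gamma)\le2\gamma^2$. By Fano's inequality, the rule that picks the index minimizing $D_a(\hat h)$ errs with probability at least $1/4$ for some $a$. When it errs, $D_a(\hat h)\ge c\,r_m(K)/(2\ell)$. Thus $\delta\ge c\,r_m(K)/(8\ell)$.
\end{proof}

\end{document}
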